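# How Often Must Each Group Be Visited? Multi-Group Mean Estimation with Limited Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that explores, refines and then commits estimates the means of $G$ groups almost as well as an oracle that knows their variances, but it goes to every group three times. We ask what can be achieved with fewer visits, a visit being a run of consecutive samples from one group. For hypercontractive rewards and a budget of $T$ samples, we determine the trade-off between the number of visits and the worst-case ratio to the oracle's cost.

With one visit per group and $T\to\infty$, we find the optimal ratio exactly for every $G$. It never exceeds $e^2$ and converges to $e^2$. With $r$ additional visits and $1\ll r\ll G$, it falls to $e/(e-1)$, and for $r=\alpha G$ it follows an explicit curve. It tends to $1$ as $T\to\infty$ if and only if at least $2G-1$ visits are allowed. With $3G-2-j$ visits, $0\le j\le G-1$, it is $1+\tilde\Theta\big((j/G)^{5/3}T^{-1/3}+\sqrt{G/T}\big)$. Thus regret of order $T^{-1.5}$ takes exactly $3G-2$ visits, and one visit fewer forces order $T^{-4/3}$.

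## 1 INTRODUCTION

In multi-group mean estimation, an agent divides $T$ samples among $G$ distributions, or arms, so that the least accurate sample mean is as accurate as possible. The best division is proportional to the variances, which have to be learned along the way. The problem was introduced by Antos et al. [2008] and developed by Carpentier et al. [2011] and Aznag et al. [2025]. For Gaussian arms, the cost of the best policy exceeds that of the oracle by a factor $1+\tilde\Theta(\sqrt{G/T})$; see Aznag et al. [2026] for general lower bounds.

The policies in these works may change arms after every sample. Pandey and Kumar showed that, for hypercontractive rewards, the same rate is attained in three passes over the arms. The first explores, the second refines the variance estimates, and the third commits. If each pass starts where the last one ended, their policy makes $3G-2$ visits.

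When the groups are villages in a survey, or configurations of an instrument, reaching a group is expensive, while deciding on the spot how long to stay is easy. The scarce resource is then the number of visits. Are all three passes needed? Can anything better than uniform sampling, whose ratio is $G$, be done without ever returning to a group?

Our contributions are as follows.

1. For one visit per group, we give a simple policy and prove that its ratio $\rho_G\le e^2$ is exactly optimal as $T\to\infty$, for every $G$ (Theorems 1 and 4).
2. For fewer than $2G-1$ visits, we determine the order of the excess ratio throughout. We also find the exact limiting ratio whenever the number of return visits grows (Theorems 2 and 5).
3. From $2G-1$ to $3G-2$ visits, we give upper and lower bounds that match up to logarithms in $G$, $T$ and the number of visits simultaneously (Theorems 3 and 6). In particular, not a single visit can be removed from explore-refine-commit without losing its rate.

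| Visits $K$ | Optimal ratio | Upper bound | Lower bound |
|---|---|---|---|
| $G$ | $\rho_G\to e^2$ | Th 1 | Th 4 |
| $G+r$, $1\ll r\ll G$ | $e/(e-1)+o(1)$ | Th 2 | Th 5 |
| $(1+\alpha)G$, $0<\alpha<1$ | $c(\alpha)+o(1)$ | Th 2 | Th 5 |
| $G\le K\le 2G-2$ | $1+\Theta((2-K/G)^2)$ | Th 2 | Th 5 |
| $3G-2-j$, $1\le j\le G-1$ | $1+\tilde\Theta((j/G)^{5/3}T^{-1/3}+\sqrt{G/T})$ | Th 3 | Th 6 |
| $K\ge 3G-2$ | $1+\tilde\Theta(\sqrt{G/T})$ | Pandey and Kumar | Aznag et al. [2026] |

Table 1: The price of limited visits. In the first four rows $T\to\infty$ first. The quantities $\rho_G$ and $c(\alpha)$ are defined in (1) and (2).

We know of no earlier study of this trade-off. Multistage sampling [Hall, 1981, Zhao, 2023] limits how often the data are inspected, whereas our policies may inspect them continuously. Switching constraints cause phase transitions in cumulative-regret bandits [Simchi-Levi and Xu, 2019].

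Our first algorithm has the form of the projected proportional allocation of Manshadi et al. [2021], who forecast future demand from a known distribution. Here no distribution is known. The recursion that defines $\rho_G$ is the dynamic program of a rank-based investment problem of the type studied by Bruss and Ferguson [2002]. Our contribution is that its value can be attained on every variance profile, where all arms need a share and not only the largest. Im et al. [2020] maintain proportional shares with few reallocations, but their shares can be taken back and samples cannot.

Section 2 defines the problem and Section 3 describes the estimators. Sections 4 and 5 state the upper and lower bounds. Section 6 analyzes the one-visit policy, and Section 7 concludes. All remaining proofs are in the appendix.

## 2 PROBLEM SETUP AND PRELIMINARIES

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. A tilde also hides logarithms and the constant $\kappa$ below.

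**Problem Setup.** There are $G\ge2$ arms. Arm $i$ has unknown mean and unknown variance $v_i>0$. Let $V=\sum_i v_i$ and $w_i=v_i/V$. For a set $I$ of arms, $V_I$ and $w_I$ denote the corresponding sums over $I$.

A policy, possibly randomized, makes $T$ pulls sequentially. It pulls arm $i$ a total of $n_i$ times, and $x_i=n_i/T$ is the *share* of that arm. A **visit** is a maximal run of consecutive pulls of one arm. The order and the lengths of the visits may be chosen adaptively.

**Objective.** The cost of a policy is $\mathbb E[\max_i v_i/n_i]=\mathbb E[L]/T$, where
$$L:=\max_{i\in[G]} v_i/x_i\ \ge V .$$
We call $v_i/x_i$ the *level* of arm $i$. The oracle takes $x_i=w_i$ and pays $V/T$. We study
$$\rho(G,T,K):=\inf_\pi\ \sup_{\text{instances}}\ \mathbb E[L]/V,$$
where $\pi$ ranges over policies that make at most $K$ visits. A ratio $\rho$ corresponds to additive regret $(\rho-1)V/T$.

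**Distributional Assumptions.** Every arm is hypercontractive: $\mathbb E(X-\mathbb EX)^4\le\kappa\,\mathrm{Var}(X)^2$ for a known $\kappa\ge3$. All our lower bounds use centered Gaussian arms only.

**Definition 1 (Deferral game).** *Positive values $v_1,\dots,v_G$, indexed by position, are revealed in uniformly random order. On seeing a value, a rule either commits to its share or defers it. At most $r$ values may be deferred, and they receive their shares at the end. The shares sum to at most $1$. The rule has ratio $c$ if $\mathbb E[\max_t v_t/x_t]\le cV$ for every collection of values.*

In this game let $S_t=v_1+\dots+v_t$ and $u_t=v_t/S_t$. Let $\mathcal G_t$ be generated by the identities of the arms in positions $t+1,\dots,G$.

**Lemma 1.** *The variables $S_t$ and $(v_s,u_s)_{s>t}$ are $\mathcal G_t$-measurable, and $\mathbb E[u_t\mid\mathcal G_t]=1/t$.*

*Proof.* $\mathcal G_t$ determines the set of the first $t$ arms, and each of them is equally likely to be in position $t$. ∎

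## 3 VARIANCE ESTIMATORS

Let $H=\lceil24\log T\rceil$ and $\gamma=16\kappa H$. All upper bounds assume $T\ge C\gamma G$ for a sufficiently large universal constant $C$.

We use the standard median-of-means method, applied to a sum of variances. Suppose each arm $i\in I$ has $m_i\ge2H$ samples. Form $H$ blocks of $\lfloor m_i/H\rfloor$ samples from each arm. For each block index, add the unbiased sample variances over $i\in I$. Let $\hat V_I$ be the median of these $H$ sums.

**Lemma 2.** *With probability at least $1-T^{-3}$,*
$$|\hat V_I-V_I|\le\Big(\gamma\sum_{i\in I}v_i^2/m_i\Big)^{1/2}.$$

For a single arm, the relative error is at most $\sqrt{\gamma/m_i}$. A short initial sample therefore suffices to play the deferral game.

**Lemma 3.** *If a rule with $r$ deferrals has ratio $c$, then $\rho(G,T,G+r)\le c\,\big(1+O((\gamma G/T)^{1/3})\big)$.*

Both lemmas are proved in Appendix A.

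## 4 ALGORITHMS

### 4.1 ONE VISIT PER ARM

Define
$$F_G=0,\qquad F_{t-1}=F_t+1+2\sqrt{F_t/t},\qquad y_t=\sqrt{F_t/t},\qquad \rho_G=F_0/G. \tag{1}$$
For example, $\rho_2=2$ and $\rho_3\approx2.70$.

Algorithm 1 keeps a reserve $R_t$, which stands in for the variance still to come. It splits the remaining budget $B_{t-1}$ proportionally between the current value and the reserve.

> **Algorithm 1: ReserveAndCommit**
>
> 1. Set $B_0=1$ and $R_0=0$.
> 2. For $t=1,\dots,G$, observe $v_t$ and set
> $$R_t=R_{t-1}+y_tv_t,\qquad x_t=B_{t-1}\frac{v_t}{v_t+R_t},\qquad B_t=B_{t-1}-x_t.$$

**Theorem 1.** *Algorithm 1 defers nothing and has ratio $\rho_G$. Hence*
$$\rho(G,T,G)\le\rho_G+O\big((\gamma G/T)^{1/3}\big).$$
*Moreover, $e^2-O(\log G/\sqrt G)\le\rho_G\le e^2$.*

We also use Algorithm 1 as a subroutine. On any number of randomly ordered values with total $V'$, and with initial budget $B$, its expected maximum level is at most $e^2V'/B$.

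### 4.2 FEWER THAN $2G-1$ VISITS

For $\alpha\in[0,1]$, let $c(\alpha)$ be the unique $c\ge1$ with
$$\int_0^1\frac{ds}{c-(s-\alpha)_+}=1,\qquad\text{that is,}\qquad \frac\alpha c+\log\frac{c}{c-1+\alpha}=1. \tag{2}$$
Then $c(0)=e/(e-1)$, $c(1/2)\approx1.155$ and $c(1)=1$. The integral form shows that $c$ is nonincreasing and $1$-Lipschitz.

**Theorem 2.** *Let $0\le r\le G-2$ and $\alpha=r/G$. There are rules with $r$ deferrals that have ratio*

*(a) $1+O((1-\alpha)^2)$;*

*(b) $c(\alpha)+O(r^{-1/10})$, if $r\ge1$.*

*The same bounds hold for $\rho(G,T,G+r)$ after adding $O((\gamma G/T)^{1/3})$.*

The rule for (b) learns the total of the ordinary values from a short prefix. It defers nearly the first $r$ values, and every exceptionally large one. All other values are served at a common level, which rises just enough to pay for each exceptional value as it appears. Appendix B has the details.

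### 4.3 FROM $2G-1$ TO $3G-2$ VISITS

Let $K=3G-2-j$ with $0\le j\le G-1$. To save visits, a set $J$ of $q$ arms skips the refinement pass. We take $q=0$ if $j=0$, take $q=j+2$ if $1\le j\le G/2-2$, and take $q=G$ otherwise. In every case $q\le6j$.

The total variance of $J$ must be learned during exploration, through longer first visits. We choose $J$ among the last arms explored, since a much larger variance is then unlikely to turn up and make those pulls useless. Let $\mathcal W$ be the last $\min(2q,G)$ positions. Set
$$m_0=\lceil9\gamma\rceil,\qquad \Lambda=\min\{(\gamma GT^2/q)^{1/3},\ T/(32G)\},$$
where the first entry is $+\infty$ if $q=0$. Tildes and bars denote quantities computed from $\tilde v$ and $\bar v$ in place of $v$.

> **Algorithm 2: ExplorePartlyRefineThenCommit**
>
> 1. **Explore.** Visit the arms in uniformly random order, and index them by position. Estimate $v_t$ by $\tilde v_t$ from $m_0$ pulls. If $t\in\mathcal W$, extend the visit by a pilot sample of $m_0+\lceil\Lambda\tilde u_t\rceil$ pulls.
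> 2. Let $J$ be the $q$ arms of $\mathcal W$ with the smallest $\tilde v_t$. Compute $\hat V_J$ from their pilot samples. Set
> $$m_i=m_0+\lceil T\tilde w_i/16\rceil,\qquad \delta_i=\tfrac32\tilde v_i\sqrt{\gamma/m_i},\qquad \Delta=\tfrac32\tilde V\sqrt{\gamma\tilde w_J/\Lambda}+2\sum_{i\in J}\delta_i,$$
> $$P=\Lambda\sum_{t\in\mathcal W}\tilde u_t\mathbf 1\{\tilde S_t<\tilde V/2\},\qquad T'=T-P-3G(m_0+1).$$
> 3. **Refine.** Visit each $i\notin J$. Let $\bar v_i$ be $\delta_i$ plus the estimate from $m_i$ fresh pulls. Put $\hat V=\hat V_J+\sum_{i\notin J}\bar v_i$. Let $\ell=\hat V+\Delta$ if $q=G$, and $\ell=\hat V-\Delta$ otherwise.
> 4. **Refine and commit.** Visit each $i\in J$ and compute $\bar v_i$ in the same way. Set $\xi_i=\bar v_i/\ell$, and stay until the arm has at least $T'\xi_i$ pulls in all.
> 5. **Commit.** Divide $1-\sum_{i\in J}\xi_i$ into targets $\xi_i$, $i\notin J$, proportional to $\bar v_i$. Visit each $i\notin J$ until it has at least $T'\xi_i$ pulls in all.

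Each pass starts with the current arm if that arm belongs to the pass. An estimate $\tilde v_t=0$ is replaced by $1$. The algorithm halts if the budget runs out or a quantity is undefined, and unused pulls extend the last visit.

**Theorem 3.** *Algorithm 2 makes at most $3G-2-j$ visits and satisfies*
$$\frac{\mathbb E[L]}{V}-1=O\Big(\Big(\frac jG\Big)^{5/3}\Big(\frac\gamma T\Big)^{1/3}\log(eG)+\sqrt{\frac{\gamma G}{T}}\Big).$$

The proof is in Appendix C. For $j=0$ the algorithm is essentially that of Pandey and Kumar.

## 5 LOWER BOUNDS

The following bounds hold for every $T\ge G$ and are proved in Appendix D.

**Theorem 4.** $\rho(G,T,G)\ge\rho_G$.

**Theorem 5.** *For $0\le r\le G-2$ and $\alpha=r/G$,*
$$\rho(G,T,G+r)\ge\max\big\{c(\alpha)-1/G,\ \ 1+(1-\alpha)^2/8\big\}.$$

**Theorem 6.** *For $0\le j\le G-1$,*
$$\rho(G,T,3G-2-j)-1=\Omega\Big((j/G)^{5/3}T^{-1/3}+\sqrt{G/T}\Big).$$

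The term $\sqrt{G/T}$ is known [Aznag et al., 2026], and we include a short proof for completeness.

Theorem 4 uses widely separated variances, for which only the ranks are informative. Theorems 5 and 6 rest on the observation that any arm not yet seen might deserve the whole budget.

**Lemma 4.** *Suppose a policy has ratio at most $\rho<\infty$ on all centered Gaussian instances. Let $N_t$ be the number of pulls before the first pull of the $t$-th distinct arm. Then, on every such instance,*
$$\rho\ge\frac1G\sum_{t=1}^G\mathbb E\Big[\frac1{1-N_t/T}\Big].$$

*Proof.* Every arm is pulled almost surely, since $\rho<\infty$. Let $\tau_i$ be the number of pulls before the first pull of arm $i$. Since $n_i\le T-\tau_i$, we have $\rho\ge w_i\,\mathbb E[(1-\tau_i/T)^{-1}]$. The law of $\tau_i$ does not depend on $v_i$, so letting $v_i\to\infty$ removes the factor $w_i$. Now average over $i$. ∎

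For Theorem 6, the lemma shows that few first visits can be long. Counting visits then shows that $\Omega(j)$ arms are left for good while $\Omega(j)$ others have barely been sampled. At that moment $V$ is still uncertain, so the finished arms have the wrong shares.

## 6 PROOF OF THE UPPER BOUND FOR ONE VISIT

We prove Theorem 1. Recursion (1) is equivalent to
$$y_{t-1}^2=y_t^2+\frac{(1+y_t)^2}{t-1}\quad(2\le t\le G),\qquad F_0=(1+y_1)^2. \tag{3}$$
Hence $y_1>\dots>y_G=0$ and $R_t\ge y_tS_t$.

**The maximum is a sum.** Let $L_t=v_t/x_t$ and $L_0=0$. The update rules give $L_t=(v_t+R_t)/B_{t-1}=R_t/B_t$. Therefore
$$L_t-L_{t-1}=\frac{(1+y_t)v_t}{B_{t-1}}>0,\qquad\text{so}\qquad \max_tL_t=\sum_{t=1}^G\frac{(1+y_t)v_t}{B_{t-1}}.$$

**Taking expectations.** We have
$$\frac1{B_{t-1}}=\prod_{s<t}\Big(1+\frac{v_s}{R_s}\Big)\le\prod_{s<t}\Big(1+\frac{u_s}{y_s}\Big).$$
Condition successively on $\mathcal G_1,\dots,\mathcal G_{t-1}$ and apply Lemma 1. This gives
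$$\mathbb E\Big[\frac{v_t}{B_{t-1}}\Big]\le\frac VG\,\beta_{t-1},\qquad\text{where } \beta_t:=\prod_{s\le t}\Big(1+\frac1{sy_s}\Big).$$
For $t<G$, since $F_t=ty_t^2$,
$$F_{t-1}\beta_{t-1}-F_t\beta_t=\beta_{t-1}\Big(1+2y_t-\frac{F_t}{ty_t}\Big)=(1+y_t)\beta_{t-1}.$$
Also $F_{G-1}\beta_{G-1}=(1+y_G)\beta_{G-1}$. Thus $\sum_t(1+y_t)\beta_{t-1}=F_0$, and $\mathbb E[\max_tL_t]\le\rho_GV$. Lemma 3 gives the bound on $\rho(G,T,G)$.

**The constant $e^2$.** Let
$$\Phi(z)=\int_0^z\frac{d\zeta}{(1+\sqrt\zeta)^2}=2\log(1+\sqrt z)+\frac2{1+\sqrt z}-2.$$
Fix $t\ge2$ and put $A=(1+y_t)^2$. Since $F_t\ge G-t$, we have $A\ge G/t$. For $\eta\ge0$,
$$\frac1{A+\eta}-\frac{2\sqrt\eta}{A^2}\le\frac1{\big(1+\sqrt{y_t^2+\eta}\big)^2}\le\frac1{A+\eta}.$$
Integrating over $0\le\eta\le A/(t-1)$ and using (3),
$$0\le\log\frac t{t-1}-\big(\Phi(y_{t-1}^2)-\Phi(y_t^2)\big)\le\frac{4\sqrt t}{3\sqrt G\,(t-1)^{3/2}}.$$
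Summing over $t$ gives $0\le\log G-\Phi(y_1^2)=O(\log G/\sqrt G)$. Finally, $\Phi(y_1^2)=\log F_0+2/\sqrt{F_0}-2$ and $F_0\ge G$. Hence $2-O(\log G/\sqrt G)\le\log\rho_G\le2$. ∎

## 7 CONCLUSION

Each pass over the groups has a distinct effect. One pass comes within a factor $e^2$ of the oracle, two reach its leading constant, and three give the optimal regret. The thresholds $2G-1$ and $3G-2$ are exact.

We have not determined the exact ratio for a fixed positive number of return visits, such as $r=1$, or the logarithmic factors in Theorem 3. Our lower bounds use the freedom to make one variance much larger than the rest. A known bound on the ratio of the variances would lead to a different trade-off.

# Supplementary Material

- Section A proves the lemmas of Section 3.
- Section B proves Theorem 2.
- Section C proves Theorem 3.
- Section D proves the lower bounds.

## A VARIANCE ESTIMATION

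*Proof of Lemma 2.* Let $\mu_4$ be the central fourth moment of arm $i$. The unbiased sample variance of $n\ge2$ draws has variance
$$\frac{\mu_4}n-\frac{(n-3)v_i^2}{n(n-1)}\le\frac{2\kappa v_i^2}n.$$
Here $n\ge m_i/(2H)$. Each block sum therefore has mean $V_I$ and variance at most $(\gamma/4)\sum_{i\in I}v_i^2/m_i$. By Chebyshev's inequality, it violates the stated bound with probability at most $1/4$. By Hoeffding's inequality, half of the blocks do so with probability at most $e^{-H/8}\le T^{-3}$. ∎

*Proof of Lemma 3.* Let $\eta=(\gamma G/T)^{1/3}$, $m=\lceil\gamma/\eta^2\rceil$ and $T'=T-Gm\ge(1-2\eta)T$.

Visit the arms in uniformly random order. Start each first visit with $m$ pulls, and give the estimate $\hat v_i$ to the rule, replacing $0$ by $1$. When the rule assigns a share $\xi_i$, pull the arm $\lfloor T'\xi_i\rfloor$ more times. Only deferred arms need a second visit, and unused pulls extend the last visit. We have $n_i\ge\max(1,T'\xi_i)$.

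Generate the samples in advance, so that the estimates are independent of the order. With probability at least $1-GT^{-3}$, all of them have relative error at most $\eta$. Given such estimates,
$$\mathbb E[L\mid\hat v]\le\frac T{T'}\cdot\frac{1+\eta}{1-\eta}\,cV.$$
Otherwise $L\le TV$, which contributes at most $GT^{-2}V$. ∎

## B ALGORITHMS WITH FEWER THAN $2G-1$ VISITS

Both rules below may *abort* and pass the unseen values to Algorithm 1. This decision depends only on values already seen, so the unseen values are still in uniformly random order.

### B.1 PROOF OF THEOREM 2(a)

Let $q=G-r\ge2$. If $q>G/32$, Algorithm 1 suffices.

Otherwise, defer the first $G-2q$ values. Call a later position $t$ *large* if $u_t>1/(4q)$. Defer the large positions, and commit the others with $x_t=u_t$. The committed shares total at most $1/2$, and their levels are $S_t\le V$.

Abort as soon as $q$ large positions have been deferred, so that at most $G-q=r$ values are ever deferred. After an abort, divide budget $1/4$ proportionally among the deferred values, and run Algorithm 1 with budget $1/4$ on the unseen ones. The conditional expected maximum level is at most $(5+4e^2)V$.

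By Lemma 1 and Markov's inequality, position $t$ is large with probability at most $4q/t\le8q/G$ given $\mathcal G_t$. Successive conditioning and a union bound give
$$\Pr(\text{abort})\le\binom{2q}{q}(8q/G)^q\le(32q/G)^2.$$

If there is no abort, divide the remaining budget proportionally among the deferred values. With $\mathcal C$ the set of committed positions, their level is
$$\frac{V-\sum_{\mathcal C}u_tS_t}{1-\sum_{\mathcal C}u_t}\le V+2\sum_{t>G-2q}u_t(V-S_t).$$
By Lemma 1, $\mathbb E[u_t(V-S_t)]=(G-t)V/(tG)$. The right side thus has expectation at most $(1+16q^2/G^2)V$. ∎

### B.2 PROOF OF THEOREM 2(b)

We need a standard maximal inequality, based on the martingale of Serfling [1974].

**Lemma 5.** *Let $d_1,\dots,d_n$ be a uniformly random ordering of $n\ge2$ fixed numbers with mean $\bar d$. Let $W$ be the maximum of $|\sum_{t\in I}(d_t-\bar d)|$ over intervals $I$. Then $\mathbb EW^2\le64\sum_td_t^2$.*

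*Proof.* Let $Q_t=\sum_{s\le t}(d_s-\bar d)$ and $p=\lfloor n/2\rfloor$. The sequence $Q_t/(n-t)$ is a martingale, and $\mathbb EQ_p^2\le\frac12\sum_t d_t^2$. Doob's inequality gives
$$\mathbb E\max_{t\le p}Q_t^2\le\frac{4n^2}{(n-p)^2}\,\mathbb EQ_p^2\le8\sum_td_t^2.$$
Reversing the order gives the same bound for $t>p$. Finally, $W\le2\max_t|Q_t|$. ∎

Let $\epsilon=r^{-1/10}$. We may assume $\epsilon\le1/10$, since otherwise Algorithm 1 suffices. Set
$$h=\lceil\epsilon^{-9}\rceil,\quad a=r-h,\quad c=c(a/G),\quad g_0=\lceil\epsilon^8G\rceil,\quad g_1=\lceil\epsilon^2G\rceil,\quad g=g_0+g_1.$$
Since $G\ge r=\epsilon^{-10}$, we have $a\ge0$, $c\le c(\alpha)+2\epsilon$, $g_0\le2\epsilon^8G$ and $g\le2\epsilon^2G$. We describe a rule with total budget $1+3\epsilon$. Dividing all shares by $1+3\epsilon$ costs only $O(\epsilon)$ in the ratio.

**The rule.** Serve the first $g$ values by Algorithm 1 with budget $\epsilon$. Let $\theta=\max_{t\le g_0}v_t$. For $t>g_0$, call $v_t$ *large* if $v_t>\theta$, and put $d_t=v_t\mathbf 1\{v_t\le\theta\}$ and $z_t=v_t-d_t$. Define
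$$U=(1+\epsilon)\Big(\frac G{g_1}\sum_{g_0<t\le g}d_t+\epsilon^{-7}\theta\Big),\qquad \ell_g=cU,\qquad B_g=1+\epsilon.$$
For $t=g+1,\dots,G$, proceed as follows.

1. Before looking at $v_t$, abort if $h$ large values have been deferred, or if some interval $I\subseteq(g,t-1]$, possibly empty, satisfies
$$\sum_{s\in I}d_s+\theta>U(|I|/G+\epsilon). \tag{4}$$
2. Observe $v_t$ and set $\ell_t=\ell_{t-1}+z_t/B_{t-1}$.
3. If $t\le a$ or $v_t$ is large, defer it and set $B_t=B_{t-1}$. Otherwise commit $x_t=v_t/\ell_t$ and set $B_t=B_{t-1}-x_t$.

Let $\tau$ be the last position processed. Each deferred value $v$ receives the share $v/\ell_\tau$. After an abort, the unseen values go to Algorithm 1 with budget $\epsilon$. At most $a+h=r$ values are deferred.

**Feasibility.** Since $d_t\le\theta$, the test (4) ensures that every interval $I\subseteq(g,\tau]$ satisfies $\sum_Id_s\le U(|I|/G+\epsilon)$. Commitments occur only after position $a$, and at levels at least $cU$. Hence
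$$B_t\ge b(t/G)>0,\qquad\text{where } b(s):=1-(s-a/G)_+/c. \tag{5}$$
The product $\ell_tB_t$ starts at $c(1+\epsilon)U\ge\sum_{g<t\le\tau}d_t$. It increases by $v_t$ at a large value, decreases by $v_t$ at a committed value, and is otherwise unchanged. So $\ell_\tau B_\tau$ is at least the total of the deferred values, and their shares fit in $B_\tau$.

**The level $\ell_\tau$.** Condition on the first $g_0$ positions. This fixes $\theta$, $D=\sum_{t>g_0}d_t$ and $Z=\sum_{t>g_0}z_t$. With $n=G-g_0$, each $d_t$ has conditional mean $D/n$, and each $z_t$ has conditional mean $Z/n$. By (2),
$$\sum_{t=1}^G\frac1{b((t-1)/G)}\le G\int_0^1\frac{ds}{b(s)}=cG.$$
Also $D+Z\le V$ and $\mathbb E\theta\le\mathbb ES_{g_0}\le2\epsilon^8V$. With (5), these bounds give
$$\mathbb E\ell_\tau\le c(1+\epsilon)\Big(\frac GnV+\epsilon^{-7}\,\mathbb E\theta\Big)\le(1+O(\epsilon))\,cV.$$

**The probability of an abort.** If there are $h$ large values, then none of the $h$ largest values is among the first $g_0$. This has probability at most $(1-\epsilon^8)^h\le\epsilon^2$.

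Next, let $\bar D=GD/n$ and apply Lemma 5 conditionally to $(d_t)_{t>g_0}$. Since $\sum_t d_t^2\le\theta\bar D$, with probability at least $1-64\epsilon^2$,
$$W\le\sqrt{\theta\bar D}/\epsilon\le(\epsilon^3\bar D+\epsilon^{-5}\theta)/2.$$
On this event,
$$U\ge(1+\epsilon)(\bar D-\epsilon^{-2}W+\epsilon^{-7}\theta)\ge\bar D+\epsilon^{-7}\theta/2.$$
Thus $U\ge\bar D$ and $\epsilon U\ge W+\theta$, so (4) never holds. An abort therefore has probability at most $65\epsilon^2$.

Bounding the maximum level by the sum of the maxima over the three parts of the rule, its expectation is at most
$$\frac{e^2\,\mathbb ES_g}{\epsilon}+\mathbb E\ell_\tau+65\epsilon^2\,\frac{e^2V}{\epsilon}\le(c(\alpha)+O(\epsilon))V.\qquad∎$$

## C ANALYSIS OF ALGORITHM 2

**Visits.** The algorithm makes at most $3G-2$ visits if $q=0$, at most $2G-1$ if $q=G$, and at most $G+(G-q)+q+(G-q)=3G-2-j$ otherwise. Step 1 uses at most $G(2m_0+1)+T/32\le T$ pulls. So every arm is pulled, and $L\le TV$ always.

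**The good event.** Generate separate streams of samples in advance for the three kinds of estimates. The set $J$ and the sample sizes of all later estimates depend only on the order and on $\tilde v$. Lemma 2 therefore applies conditionally. With probability at least $1-(2G+1)T^{-3}$,
$$|\tilde v_i/v_i-1|\le\tfrac13\ \text{ and }\ v_i\le\bar v_i\le v_i+2\delta_i\ \text{ for all } i,\qquad |\hat V-\bar V|\le\Delta.$$
The last bound uses that the pilot sample of arm $i$ has size at least $\Lambda\tilde w_i$. The complementary event contributes $O(G/T^2)$ to the ratio, so we work on the good event.

Put $\eta=\sqrt{\gamma G/T}$. Since $w_i/2\le\tilde w_i\le2w_i$, we have $m_i\ge Tw_i/32$. It follows that
$$\sum_i\delta_i\le12\eta V,\qquad \bar V\le(1+24\eta)V,\qquad \bar V_J\le(2\tilde w_J+24\eta)V,$$
$$\Delta\le\big(2\sqrt{\gamma\tilde w_J/\Lambda}+24\eta\big)V. \tag{6}$$
Also $P\le T/32$ and $\gamma/\Lambda\le\max\{(\gamma/T)^{2/3},32\eta^2\}$. For $C$ large enough, we therefore have $\Delta\le V/32$, $\bar V\le4V/3$ and $T'\ge T/2$.

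**The targets.** If $q=G$, then $\bar V\le\ell\le\bar V+2\Delta$, so $\sum_i\xi_i\le1$.

If $q<G$, then $\bar V-2\Delta\le\ell\le\bar V$. Moreover $\tilde w_J\le1/2$, so $\bar V-\bar V_J\ge V/4$ and $\ell-\bar V_J\ge V/8$. The targets are then positive and sum to $1$. For $i\notin J$,
$$\frac{\bar v_i}{\xi_i}=\frac{\bar V-\bar V_J}{1-\bar V_J/\ell}=\bar V+\frac{\bar V_J(\bar V-\ell)}{\ell-\bar V_J}.$$
In both cases, every arm satisfies
$$v_i/\xi_i\le\bar V+16\Delta\bar V_J/V\le2V. \tag{7}$$

**The budget.** By (7), $T'\xi_i\ge Tw_i/4$. We have $T\tilde w_i/16\le Tw_i/8$. If $\tilde S_i\ge\tilde V/2$, then also $\Lambda\tilde u_i\le4\Lambda w_i\le Tw_i/8$. So the number of pulls of arm $i$ is at most $T'\xi_i+3(m_0+1)$ plus its term in $P$. The total is at most $T$, and the algorithm completes.

Since $n_i\ge T'\xi_i$, the bounds (6) and (7) give
$$L/V-1=O\big(P/T+\tilde w_J^{3/2}\sqrt{\gamma/\Lambda}+\eta\big). \tag{8}$$

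**Averaging over the order.** Condition on the initial estimate of each arm. The order remains uniform. Markov's inequality gives $\Pr(\tilde S_t<\tilde V/2)\le2(G-t)/G$. By Lemma 1,
$$\mathbb EP\le\Lambda\sum_{t\in\mathcal W}\frac{2(G-t)}{tG}=O\big(\Lambda(q/G)^2\log(eG)\big).$$
If $0<q\le G/2$, split $\mathcal W$ into halves $\mathcal W_1$ and $\mathcal W_2$. The set $J$ has no more estimated weight than either half, so
$$\mathbb E\tilde w_J^2\le\mathbb E[\tilde w_{\mathcal W_1}\tilde w_{\mathcal W_2}]\le\frac{q^2}{G(G-1)}.$$
Hence $\mathbb E\tilde w_J^{3/2}\le2(q/G)^{3/2}$, which also holds for $q\in\{0,G\}$. Substituting these bounds and the value of $\Lambda$ into (8), and using $q\le6j$, proves Theorem 3. ∎

## D LOWER BOUNDS

Throughout, fix a policy that respects the visit limit. Let $\rho$ be its worst-case ratio on centered Gaussian instances. We may assume $\rho<\infty$.

### D.1 PROOF OF THEOREM 4

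We first reduce to ranks, by the Ramsey argument of Moran et al. [1985]. Fix an integer $M\ge2$. Take $G$ distinct variances from $\{M,M^2,\dots\}$, and assign them to the arms uniformly at random.

The policy visits each arm exactly once. Since unvisited arms are exchangeable, it is equivalent to order the variances uniformly as $v_1,\dots,v_G$ and give $v_t$ to the $t$-th arm visited. Given this order, the expected share of that arm is a function $\bar x_t(v_1,\dots,v_t)$ that does not depend on the remaining values. Also $\sum_t\bar x_t=1$.

Put $\xi_t=(\lfloor M\bar x_t\rfloor+1)/M$. Color each $t$-subset of $\{M,M^2,\dots\}$ by the values of $\xi_t$ on its $t!$ orderings. There are finitely many colors. Applying the infinite Ramsey theorem for $t=1,\dots,G$ gives an infinite set on which each $\xi_t$ depends only on the relative order of $v_1,\dots,v_t$. Choose the $G$ variances from this set.

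Let $t^*$ be the position of the largest variance, which is at least $(1-1/M)V$. Let $I_t$ indicate that $v_t=\max_{s\le t}v_s$. Given the relative order of the first $t$ values, $t^*=t$ has probability $tI_t/G$. By Jensen's inequality,
$$\frac{\rho}{1-1/M}\ge\mathbb E\frac1{\xi_{t^*}}=\frac1G\sum_{t=1}^G\mathbb E\frac{tI_t}{\xi_t}. \tag{9}$$

Let $b_t=1+2G/M-\sum_{s\le t}\xi_s>0$. If $I_t=1$, the Cauchy–Schwarz inequality gives
$$\frac t{\xi_t}+\frac{F_t}{b_t}\ge\frac{(\sqrt t+\sqrt{F_t})^2}{b_{t-1}}.$$
If $I_t=0$, we use $F_t/b_t\ge F_t/b_{t-1}$. The event $I_t=1$ has probability $1/t$ and is independent of the relative order of the earlier values. By (1),
$$\mathbb E\Big[\frac{tI_t}{\xi_t}+\frac{F_t}{b_t}\Big]\ge\mathbb E\frac{F_{t-1}}{b_{t-1}}.$$
Summing over $t$ shows that (9) is at least $\rho_G/(1+2G/M)$. Now let $M\to\infty$. ∎

### D.2 PROOF OF THEOREM 5

Let all variances equal $1$, and put $Y=L/G\ge1$. Then $\mathbb EY\le\rho$, and every share is at least $1/(GY)$.

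At most $r$ arms are visited more than once. So at least $(t-1-r)_+$ arms are finished before the $t$-th distinct arm is reached. With $a_t=(t-1-r)_+/G$, this gives $N_t/T\ge a_t/Y$.

The function $y\mapsto y/(y-a_t)$ is convex and nonincreasing on $[1,\infty)$. Lemma 4 and Jensen's inequality yield
$$\rho\ge\frac1G\sum_{t=1}^G\frac{\rho}{\rho-a_t}. \tag{10}$$
For $s\le t/G$ we have $a_t\ge(s-\alpha-1/G)_+$. Comparing (10) with (2) gives $\rho\ge c(\alpha+1/G)\ge c(\alpha)-1/G$.

Since $\rho/(\rho-a_t)\ge1+a_t/\rho$, inequality (10) also gives
$$\rho(\rho-1)\ge\frac{(G-r)(G-r-1)}{2G^2}\ge\frac{(1-\alpha)^2}{4}.$$
This implies $\rho-1\ge(1-\alpha)^2/8$. ∎

### D.3 PROOF OF THEOREM 6

Let $\epsilon=\rho-1$. For an integer $m\ge2$, draw the precisions $1/v_i$ independently from the Gamma distribution with shape $m$ and rate $m$. Then $\mathbb EV=Gm/(m-1)\le2G$. We will use
$$\mathbb E[L-V]\le2G\epsilon,\qquad L-V=\sum_i(Lx_i-v_i), \tag{11}$$
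where every term of the sum is nonnegative.

Call an arm *thin* while it has been pulled at most $m$ times. Include all of the policy's randomness in the initial history, so that the history determines the next pull.

**Lemma 6.** *Given the history at a stopping time, the variances are independent, and the variance of each thin arm has density at most $\sqrt m$.*

*Proof.* The likelihood factorizes over the arms. After $n\le m$ pulls, the posterior of $1/v_i$ is Gamma with shape $a=m+n/2\le3m/2$ and some rate $\beta\ge m$. The density of $v_i$ at $\beta/y$ is $y^{a+1}e^{-y}/(\beta\Gamma(a))$. By Stirling's inequality, this is at most $a\sqrt{a+1}/(\sqrt{2\pi}\,\beta)\le\sqrt m$. ∎

**The term $\sqrt{G/T}$.** Take $m=\lceil2T/G\rceil$. More than $G/2$ arms are thin at the end, so they contain at least $G/5$ disjoint pairs. For a pair with $x_i\le x_{i'}$, the two terms in (11) add up to at least $|v_i-v_{i'}x_i/x_{i'}|$. By Lemma 6, this has conditional expectation at least $1/(4\sqrt m)$. Hence $\epsilon\ge1/(40\sqrt m)=\Omega(\sqrt{G/T})$.

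**The term $(j/G)^{5/3}T^{-1/3}$.** We may assume $j\ge1$ and $T\ge C_1G^3$ for a large constant $C_1$, since otherwise the previous bound suffices. Take
$$s=\lceil j/3\rceil\le G/2,\qquad m=\big\lceil(T/G)^{2/3}s^{-1/3}\big\rceil.$$
Then $32G\le m<T/(8G)$.

Let $b$ be the number of arms whose first visit has more than $m$ pulls, and define
$$\mathcal E=\{v_i\in[1/2,2]\text{ for all }i\}\cap\{L\le2V\}\cap\{b\le s\}.$$
The first event fails with probability at most $4G/m\le1/8$, by Chebyshev's inequality for $1/v_i$. The second fails with probability at most $\epsilon$, by Markov's inequality for $L/V-1$. If $b>s$, then $\sum_tN_t\ge m(0+1+\dots+s)\ge ms^2/2$. Lemma 4 gives $\sum_t\mathbb EN_t\le GT\epsilon$, so $\Pr(b>s)\le2GT\epsilon/(ms^2)$.

Consequently, either $\Pr(\mathcal E)\ge1/2$ or
$$\epsilon\ge\min\{1/8,\ ms^2/(8GT)\}=\Omega\big((s/G)^{5/3}T^{-1/3}\big).$$
It remains to treat the first case.

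*The total variance is uncertain.* Let $\zeta$ be the time just before the pull that leaves fewer than $s$ thin arms, or $T$ if there is no such pull. This is a stopping time. Let $\mathcal T$ consist of the $s$ arms with smallest labels among those thin at time $\zeta$. Write $n_i(\zeta)$ for the pull counts at that time. Let $\lambda\in(0,\infty]$ be the $s$-th smallest of the numbers $Tv_i/n_i(\zeta)$ for $i\notin\mathcal T$.

Condition on the history at $\zeta$ and on $(v_i)_{i\notin\mathcal T}$. This fixes $\lambda$. By Lemma 6, $V$ is a constant plus a sum of $s$ independent variables with densities at most $\sqrt m$.

If independent real variables $X_i$ have densities at most $A$, and $\sum_i a_i^2=1$, then $\sum_i a_iX_i$ has density at most $\sqrt2A$ [Rudelson and Vershynin, 2015, Theorem 1.2]. So $V$ has conditional density at most $\sqrt{2m/s}$, and
$$\Pr\big(|V-\lambda|\le\sqrt{s/m}/12\big)\le1/4. \tag{12}$$

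*Many arms are already finished.* On $\mathcal E$, every share satisfies $x_i\ge v_i/L\ge1/(8G)$, so no arm is thin at the end. Exactly the arms of $\mathcal T$ are then thin at time $\zeta$, and pull $\zeta+1$ goes to one of them. By time $\zeta$, each of the other $G-s$ arms has therefore completed the visit in which it ceased to be thin. Let $f$ be the number of these arms that are never pulled after $\zeta$.

The following visits are all distinct:

- the $G$ first visits;
- the $G-b$ later visits in which an arm ceases to be thin;
- one visit after $\zeta$ to each of $G-s-f$ arms outside $\mathcal T$.

Thus $3G-b-s-f\le3G-2-j$. Since $b\le s$ and $3s\le j+2$, we obtain $f\ge s$. Each finished arm has $Tv_i/n_i(\zeta)=v_i/x_i\le L$, so $\lambda\le L$.

*Their shares are wrong.* By the definition of $\lambda$, at least $s$ arms satisfy $v_i\le\lambda x_i$. On $\mathcal E$, identity (11) therefore gives
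$$L-V\ge\frac s{8G}(L-\lambda)\ge\frac s{8G}(V-\lambda).$$
We also have $L-V\ge\lambda-V$. Hence $L-V\ge\frac s{8G}|V-\lambda|$ on $\mathcal E$.

Combining this with (11), (12) and $\Pr(\mathcal E)\ge1/2$,
$$2G\epsilon\ge\frac14\cdot\frac s{8G}\cdot\frac{\sqrt{s/m}}{12}.$$
By the choice of $m$, we get $\epsilon=\Omega((s/G)^{5/3}T^{-1/3})$. Since $s\ge j/3$, the theorem follows. ∎
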